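# Pricing the Noise in Reinforcement Learning via Information-to-Go

Claude

*Autonomous unpublished manuscript*

**Abstract.** G-learning resists noise by charging a policy for the information it adds to a prior policy. We show that this charge is the statistical price of competing with the policy, even when the dynamics are unknown. In an episodic domain with total cost in $[0,1]$ and $n$ samples per state-action pair, soft updates with a temperature chosen from the data come within $(\sqrt{I^\pi}+2)/\sqrt{2(n-1)}$ of every policy $\pi$ in expectation, where $I^\pi$ is its information-to-go. The bound has no other dependence on the horizon or the size of the domain, and its leading constant is optimal. Conversely, any complexity measure on paths that supports such a guarantee, for any learner, essentially dominates an information cost. In discounted domains with horizon $H$, the familiar $H^3/\epsilon^2$ samples per pair become $H^2\min\{RI,H\}/\epsilon^2$, up to logarithms, where $I$ is the information budget and $R$ bounds the expected number of visits to a noisy pair. Hard updates can need $H$ times as many samples as soft ones. We also give a square-root temperature schedule under which the original incremental algorithm attains the best rate that is independent of the size of the domain.

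## 1 INTRODUCTION

A learner that picks the best-looking of many noisy options will overrate its choice. In supervised learning, PAC-Bayes theory bounds this effect by the information that the learner adds to a prior [2, 3]. In reinforcement learning the choice is repeated at every step, and each state passes its error on to its predecessors.

The standard theory treats this by a worst case over domains. With costs in $[0,1]$ and horizon $H$, about $H^3/\epsilon^2$ samples per state-action pair are necessary and sufficient to find an $\epsilon$-optimal policy. Hard minimization in the empirical model already attains this rate [4, 5, 6], which seems to leave nothing for regularization to improve.

Fox, Pakman and Tishby [1] found otherwise in experiments. Their algorithm, G-learning, adds to the cost of a policy $\pi$ the term $I^\pi/\beta$, where the information-to-go $I^\pi$ is the divergence from a prior policy accumulated along a trajectory. They proved convergence for fixed $\beta$, argued that an oracle could choose $\beta$ to cancel the bias, and left the best schedule open. Behind the schedule lies a more basic question. The quantity $I^\pi$ describes a single trajectory, and can be exponentially smaller than the description length of the policy. It is not clear why it should control overfitting.

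We prove that it does. In episodic domains, the empirical free energy is an upper confidence bound on the true cost of the learned policy, up to a term $\beta/(8(n-1))$ that does not accumulate over time steps. It follows that one factor of $H$ in the sample complexity can be replaced by $I^\pi$. Under a uniform prior $I^\pi\le H\log|A|$, so the classical rate is the extreme case. When a good policy needs little information, the saving is as large as a factor of $H$, and hard updates do not obtain it.

A converse shows that no complexity measure on paths does essentially better than an information cost. We also determine what changes when states can be revisited, and we analyze the incremental update rule of [1] itself.

Section 2 fixes the setting and explains why the usual PAC-Bayes argument fails. Section 3 gives the main bounds. Section 4 treats the choice of $\beta$, and Section 5 gives the converse. Section 6 reviews related work. Section 7 presents two families of domains that show the bounds are tight.

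## 2 LEARNING FROM NOISY SAMPLES

### 2.1 NOTATION AND BACKGROUND

A domain is a Markov decision process with a finite state set $S$ and at most $|A|$ actions per state. A pair $z=(s,a)$ produces an outcome $(c,s')$, a cost and a next state, with unknown law $P_z$. We write $P_zf$ for the mean of a function of the outcome. We use two settings.

- **Episodic.** States form layers $0,\dots,H$. The process starts at $s_0$ in layer 0, advances one layer per step and stops in layer $H$. Costs are bounded, the total cost of every trajectory lies in $[0,1]$, and $\gamma=1$. For costs in $[0,1]$ per step, the resulting error bounds are multiplied by $H$.
- **Discounted.** Each cost lies in $[0,1]$, $\gamma<1$, and $H=1/(1-\gamma)$.

Policies are stationary unless stated otherwise. Fix a prior policy $\rho>0$ and write $\pi_s=\pi(\cdot|s)$. Following [1, 8], define

$$
V^\pi(s)=\mathrm E_\pi\sum_t\gamma^tc_t,\qquad
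I^\pi(s)=\mathrm E_\pi\sum_t\gamma^t\,\mathrm{KL}(\pi_{s_t}\|\rho_{s_t}),\qquad
F^\pi=V^\pi+\tfrac1\beta I^\pi ,
$$

for trajectories started at $s$, and let $V^*=\min_\pi V^\pi$. We repeatedly use the Gibbs inequality: for distributions $\mu,\nu$ and a function $f$,

$$
\mathrm E_\mu f-\mathrm{KL}(\mu\|\nu)\le\log \mathrm E_\nu e^f, \tag{1}
$$

with equality for $\mu\propto\nu e^f$. In particular, the soft minimum of a table $G$ is

$$
F(s)=-\tfrac1\beta\log\sum_a\rho(a|s)e^{-\beta G(s,a)}
=\min_\mu\Big\{\sum_a\mu(a)G(s,a)+\tfrac1\beta\mathrm{KL}(\mu\|\rho_s)\Big\}. \tag{2}
$$

The minimizer is called the soft-greedy policy.

The learner receives $n\ge2$ i.i.d. outcomes for each pair, with empirical law $\hat P_z$. Samples at different pairs are independent unless stated otherwise. We write $\hat V^\pi,\hat I^\pi,\hat F^\pi$ for the values of $\pi$ in the empirical domain. *Batch G-learning* solves

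$$
\hat G(z)=\hat P_z(c+\gamma\hat F), \tag{3}
$$

where $\hat F$ is the soft minimum of $\hat G$, and returns the soft-greedy policy $\hat\pi$. By (2), $\hat F=\hat F^{\hat\pi}=\min_\pi\hat F^\pi$. The limit $\beta=\infty$ gives hard updates.

### 2.2 WHY NO UNIFORM BOUND EXISTS

A PAC-Bayes theorem normally holds for all posteriors at once. Here it would say that $V^\pi-\hat V^\pi$ is at most of order $\sqrt{I^\pi/n}$, simultaneously for all $\pi$. With unknown dynamics this is false.

Let $s_0$ have one action, leading to one of $M$ states uniformly at random. Each of these has two actions, with costs 0 and 1, and the prior is uniform. Consider the policy that takes the free action exactly at the states that appear in the sample from $s_0$. It has $\hat V^\pi=0$ and $\hat I^\pi=I^\pi=\log2$, but $V^\pi\ge1-n/M$.

This policy uses the samples of an earlier step to act at a later one. Backward dynamic programming never does so, and that restriction is enough to restore the bound.

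## 3 THE FREE ENERGY AS A CERTIFICATE

### 3.1 EPISODIC DOMAINS

Call a data-dependent policy *adapted* if its action probabilities in layer $h$ depend only on samples from layers $h,h+1,\dots$. Batch G-learning is adapted for every $\beta$. In episodic statements, values without an argument are taken at $s_0$.

**Theorem 1.** *In an episodic domain, suppose that the data of different layers are independent. Samples at different pairs of one layer may be dependent. For every adapted policy $\hat\pi$ and every $\beta>0$,*

$$
\mathrm E\exp\Big(\beta\Big[V^{\hat\pi}-\hat F^{\hat\pi}-\frac{\beta}{8(n-1)}\Big]\Big)\le1 . \tag{4}
$$

*Consequently, batch G-learning satisfies, for every policy $\pi$,*

$$
\mathrm E\,V^{\hat\pi}\le V^\pi+\frac{I^\pi}{\beta}+\frac{\beta}{8(n-1)} . \tag{5}
$$

*Proof.* Put $\lambda=\beta/(n-1)$. For a state or pair $x$, let

$$
U(x)=-\tfrac1\lambda\log \mathrm E_{\hat\pi}\big[e^{-\lambda C}\mid x\big],
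$$

where $C$ is the remaining cost of a fresh trajectory in the true domain, with the data held fixed. Define

$$
D(s)=U(s)-\hat F^{\hat\pi}(s),\qquad D(z)=U(z)-\hat P_z(c+\hat F^{\hat\pi}).
$$

We show by backward induction that $\mathrm E\,e^{\beta D(s)}\le1$. In the last layer $D=0$.

Jensen's inequality gives $U(s)\le\sum_a\hat\pi(a|s)U(s,a)$. The Bellman equation for $\hat F^{\hat\pi}$ and (1) then give

$$
\beta D(s)\le\sum_a\hat\pi(a|s)\beta D(s,a)-\mathrm{KL}(\hat\pi_s\|\rho_s)
\le\log\sum_a\rho(a|s)e^{\beta D(s,a)}. \tag{6}
$$

Now take a pair $z$ in layer $h$, with samples $(c_j,s_j')$, and condition on the data of all later layers. Because $\hat\pi$ is adapted, this fixes $U$ and $D$ on layer $h+1$, and it fixes $U(z)$. The samples at $z$ remain i.i.d. Let $X(c,s')=U(z)-c-U(s')$. By the definitions,

$$
P_ze^{\lambda X}=1,\qquad D(z)=\frac1n\sum_{j=1}^n\big[X(c_j,s_j')+D(s_j')\big].
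$$

Hölder's inequality with exponents $n/(n-1)$ and $n$ yields

$$
\mathrm E\big[e^{\beta D(z)}\mid\text{later layers}\big]
=\big(P_z[e^{\beta X/n}e^{\beta D/n}]\big)^n
\le\big(P_ze^{\lambda X}\big)^{n-1}P_ze^{\beta D}=P_ze^{\beta D}. \tag{7}
$$

Neither $P_z$ nor $\rho$ depends on the data. Taking expectations in (7), and then in the exponential of (6), completes the induction. Hoeffding's lemma gives $U(s_0)\ge V^{\hat\pi}-\lambda/8$, which proves (4).

For a fixed $\pi$, independence of the layers gives $\mathrm E\hat F^\pi=F^\pi$ by backward induction. Hence $\mathrm E\hat F\le F^\pi$, and (5) follows from (4) by Jensen's inequality. ∎

Step (7) separates the fresh noise at $z$ from the error inherited from later layers. Its only price is the replacement of $n$ by $n-1$, whatever the horizon.

By Markov's inequality, with probability at least $1-\delta$ the learned policy costs at most

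$$
\hat F+\frac{\beta}{8(n-1)}+\frac{\log(1/\delta)}\beta ,
$$

a number the learner can compute. With $\beta=\sqrt{8(n-1)I}$, inequality (5) puts the learner within $\sqrt{I/(2(n-1))}$ of every policy with $I^\pi\le I$.

For an example, let $H\ge2$, and let the prior follow a deterministic baseline with probability $1-1/H$ and act uniformly otherwise. A policy that overrides the baseline on $k$ steps in expectation has $I^\pi\le k\log(H|A|)+2$, however complicated its rule for doing so.

Dependence within a layer is allowed for two reasons. It covers history-dependent priors, since histories ending in the same pair may share their samples. It also covers known dynamics driven by noise of unknown law that is independent across steps, as in [22]. There, $n$ recorded noise sequences serve all states at once.

### 3.2 DOMAINS WITH CYCLES

In a discounted domain the same sampling error can be met many times. View the discount as stopping the run with probability $1-\gamma$ after each step. Call a pair *noisy* if its outcome is not deterministic. The domain has *recurrence at most $R$*, where $R\ge1$, if under every policy a run started at a noisy pair visits that pair at most $R$ times in expectation.

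One can always take $R=H$. Without cycles through noisy pairs, $R=1$. If no transition from any pair has probability above $p$, one can take $R=1+pH$, so diffuse transitions give small recurrence.

**Theorem 2.** *Consider a discounted domain with recurrence at most $R$. Let $\delta\in(0,1)$, $\iota=\log(4|S||A|n/\delta)$ and $K=\lceil R\log n\rceil$, and suppose $n\ge8H^2\iota$. For every $\beta>0$, with probability at least $1-\delta$, batch G-learning satisfies*

$$
V^{\hat\pi}(s)\le V^\pi(s)+\frac{I^\pi(s)+3\iota}{\beta}+\frac{100\,\beta KH^2}{n}
\qquad\text{for all }s\text{ and }\pi. \tag{8}
$$

The proof is in Appendix A. For an information budget $I\ge\log4$, the best $\beta$ gives excess cost $20H\sqrt{K(I+3\iota)/n}$. Section 7.2 gives a matching lower bound. Together with the classical upper bound [6], these show that for small $\epsilon$,

$$
n=\tilde\Theta\Big(\frac{H^2\min\{RI,\,H\}}{\epsilon^2}\Big) \tag{9}
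$$

samples per pair are necessary and sufficient, in the worst case, to come within $\epsilon$ of every policy in the budget. Here $\tilde\Theta$ hides logarithmic factors. The third power of the horizon is thus a product of recurrence and information, and both can be of order one.

## 4 SCHEDULING β

### 4.1 A COMPUTABLE ORACLE

The best $\beta$ in (5) depends on the unknown policy one wishes to match. The certificate (4) lets the learner compare temperatures without further data.

Put $m=n-1$. For $j=1,\dots,2m$, run batch G-learning on the same samples with $\beta_j=\sqrt{8mj}$, obtaining $\hat F_j$ and $\hat\pi_j$. Return the policy with the smallest score

$$
\Gamma_j=\hat F_j+\frac{j+\log(j^2+j)}{\beta_j}.
$$

**Theorem 3.** *In the setting of Theorem 1, the returned policy satisfies*

$$
\mathrm E\,V^{\hat\pi}\le\min_\pi\Big\{V^\pi+\frac{\sqrt{I^\pi}+2}{\sqrt{2(n-1)}}\Big\}. \tag{10}
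$$

*Proof.* Since $\beta_j^2/(8m)=j$, inequality (4) gives $\mathrm E\exp(\beta_j[V^{\hat\pi_j}-\Gamma_j])\le1/(j^2+j)$. Using $x_+\le e^{\beta x}/\beta$,

$$
\sum_j\mathrm E\,(V^{\hat\pi_j}-\Gamma_j)_+\le\frac1{\beta_1}.
$$

Therefore $\mathrm E\,V^{\hat\pi}\le\min_j\mathrm E\,\Gamma_j+1/\sqrt{8m}$.

Fix $\pi$ and write $I=I^\pi$. If $I\ge2m$, the claim holds because values lie in $[0,1]$. Otherwise take $j=\lfloor I\rfloor+1$. From $\mathrm E\hat F_j\le V^\pi+I/\beta_j$,

$$
\sqrt{8m}\,\big(\mathrm E\,V^{\hat\pi}-V^\pi\big)
\le\frac{I+j}{\sqrt j}+\frac{\log(j^2+j)}{\sqrt j}+1 .
$$

The first term equals $2\sqrt I+(\sqrt j-\sqrt I)^2/\sqrt j$, which is at most $2\sqrt I+1$. The second is at most 2, because $\log(1+j)\le\sqrt j$. ∎

### 4.2 A SCHEDULE FOR THE INCREMENTAL ALGORITHM

We turn to the update rule of [1] in an arbitrary discounted domain. Sweep $t$ draws one outcome $(c,s')$ for every pair. Sweeps are independent, and outcomes within a sweep may be dependent. Starting from $G_0\equiv H$, the update is

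$$
G_t(z)=(1-\alpha_t)G_{t-1}(z)+\alpha_t\big(c+\gamma F_{t-1}(s')\big). \tag{11}
$$

Here $F_t$ and $\pi_t$ are the soft minimum and soft-greedy policy of $G_t$ at $\beta_t$. For a budget $I\ge1$, set

$$
u_t=t+2HI,\qquad \alpha_t=\frac H{u_t},\qquad \beta_t=\sqrt{\frac{I\,u_t}{H^3}},\qquad \varepsilon_t=\sqrt{\frac{H^3I}{u_t}} . \tag{12}
$$

After $T$ sweeps we output a nonstationary policy that plays the $\pi_t$ in reverse order, a device from [18]. It keeps a clock, initially $T$, and acts by $\pi_t$ when the clock shows $t$. After acting, it tosses coins with success probabilities $\alpha_t,\alpha_{t-1},\dots,\alpha_1$ in that order. If the first success has index $j$, the clock becomes $j-1$. If there is no success, it becomes 0. Let $V_t$ be the true cost-to-go of this policy when the clock shows $t$.

**Theorem 4.** *For every state $s$ and every $T\ge1$,*

$$
\mathrm E\exp\big(\beta_T[V_T(s)-F_T(s)-3\varepsilon_T]\big)\le1 .
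$$

*For every policy $\pi$ with $\max_{s'}I^\pi(s')\le I$, we have $\mathrm EF_T(s)\le V^\pi(s)+5\varepsilon_T$, and therefore*

$$
\mathrm E\,V_T(s)\le V^\pi(s)+8\sqrt{H^3I/T}. \tag{13}
$$

The proof is in Appendix B. By Section 7.2, no learner improves on (13) by more than a constant factor uniformly over domain sizes, even if it stores a model.

If an optimal policy fits the budget, the theorem also gives $\mathrm E(V^*-F_T)_+\le3\varepsilon_T+1/\beta_T\le4\varepsilon_T$ at each state. Hence $\mathrm E|F_T-V^*|\le13\varepsilon_T$, and $O(H^3I/\epsilon^2)$ sweeps suffice to estimate the value.

Q-learning with the usual learning rates needs $\tilde\Omega(H^4/\epsilon^2)$ sweeps on a four-state domain [7]. The actions in that domain are tied, so the prior itself is optimal and the budget $I=1$ applies.

## 5 THE NECESSITY OF A PRIOR

A prior policy is one way to favor some behaviors over others. We show that, among guarantees of the form (10), there is essentially no other.

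Fix a horizon $H$ and finite sets of actions and observations, and let the states be histories. A *path* is a sequence $\tau=(a_0,o_1,a_1,\dots,o_{H-1},a_{H-1})$. A prior assigns it the information cost

$$
J_\rho(\tau)=-\sum_h\log\rho(a_h|s_h).
$$

We have $I^\pi\le\mathrm E_\pi J_\rho$, with equality for deterministic $\pi$.

Call a positive function $J$ on paths *attainable* if, for infinitely many $n$, some learner guarantees

$$
\mathrm E\,V^{\hat\pi}\le V^\pi+\sqrt{\frac{\mathrm E_\pi J}{2(n-1)}}
$$

for every episodic domain on this tree of histories and every policy $\pi$.

**Theorem 5.** *Let $\kappa>1$ and $\kappa'=\kappa/(\kappa-1)$.*

1. *For every prior $\rho$, the function $\kappa J_\rho+4\kappa'$ is attainable.*
2. *For every attainable $J$, there is a prior $\rho$ with $J_\rho\le\kappa^3J+\kappa'\log\kappa'$ on every path.*

Part 1 follows from Theorem 3 and $(\sqrt I+2)^2\le\kappa I+4\kappa'$. Part 2 is proved in Appendix C.

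The factor $\kappa$ can be arbitrarily close to 1, and the additive terms do not depend on the tree. Up to these losses, any such guarantee of any learner is reproduced by G-learning with a suitable prior.

Every prior has a path with $J_\rho\ge H\log|A|$. Applying part 2 to constant $J$, with $H$ large, shows that the leading constant in (10) cannot be lowered.

## 6 RELATED WORK

The information cost comes from Rubin, Shamir and Tishby [8], who proved a PAC-Bayes bound in terms of it for known transitions and sampled rewards. Section 2.2 shows that the uniform form of such a bound fails when transitions are unknown. Our Theorem 1 has the form of Catoni's inequality [3]. Fard and Pineau [9] place priors on whole models or value functions instead of on actions along a path. Russo and Zou [10] bound the bias of a single adaptive choice by mutual information.

The cubic sample complexity is developed in [4, 5, 14], and its sharp logarithmic factor was found by Zurek and Chen [6]. Yin, Bai and Wang [13] study uniform convergence over policies in episodic domains. Kozuno et al. [12] show that a KL-regularized method matches the cubic rate. These bounds do not improve when a good policy needs little information.

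The closest recent work is that of Liu [11]. In our notation, he bounds the free-energy suboptimality of batch G-learning by $\tilde O(\min\{\sqrt{H^3/n},\,\beta H^3/n\})$. Adding $I/\beta$ and optimizing over $\beta$ gives no improvement on $\sqrt{H^3/n}$ when $I\ge1$.

Liu also identifies the role of revisits. As $n\to\infty$ with $\beta$ fixed, his leading constant is controlled by second moments of visit counts, and he suggests that a finite-sample version should hold. Theorems 1 and 2 are finite-sample bounds of this kind. They apply when $\beta$ grows like $\sqrt n$, which is the regime needed for the unregularized cost.

On scheduling, Fox [15] studies unbiased temperatures for two actions, Liang et al. [16] estimate a temperature from an ensemble, and Hu, Abbeel and Fox [17] use visit counts. Theorem 3 instead chooses the temperature by a certificate of policy cost.

Several of our tools are borrowed. Appendix A uses the total-variance argument of [4] and the decoupling of [14], both adapted to soft updates in [11], together with a change of measure on paths in the spirit of [8]. The learning rate in (12) is the rescaled linear rate of [19]. Li and Tsuchiya [23] compare soft values with exponential moments of trajectory cost in adversarial domains. Theorem 5 is related to the regret trade-offs among experts studied by Koolen [20], and its prior resembles Shtarkov's normalization [21].

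## 7 EXAMPLES

Both examples use the uniform prior. The first separates soft from hard updates. The second gives a lower bound for all learners.

### 7.1 A CORRIDOR

**Proposition 6.** *There is a constant $c_0>0$ with the following property. For all $\ell,n\ge2$ there is an episodic domain with horizon $\ell+2$, $O(\ell)$ states and at most two actions, whose optimal policy has $I^\pi=\log2$. On it, batch G-learning with any $\beta\ge36\max\{\ell,\sqrt{\ell n}\}$, including $\beta=\infty$, has*

$$
\mathrm E\,V^{\hat\pi}-V^*\ge c_0\min\{1,\sqrt{\ell/n}\}.
$$

*Proof.* Put $x=\min\{1,\sqrt{\ell/n}\}$ and $p=1/\ell$. All cost is paid at the last step.

One initial action enters a corridor of $\ell$ states, each with two identical actions. Either action falls, with probability $p$, onto a track ending in cost 1, and otherwise advances. Completing the corridor costs 0, so its true value is $v=1-(1-p)^\ell$. The other initial action leads along a safe track to the cost $v-x/36$. Track states have one action.

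Under hard updates the corridor has empirical value $\hat v=1-\prod_h(1-q_h)$, where $q_h$ is the smaller of the two observed frequencies of falling at state $h$.

Let $W$ be the difference of two independent $\mathrm{Bin}(n,p)$ variables. Then $\mathrm Eq_h=p-\mu$ with $\mu=\mathrm E|W|/(2n)$. We have $w^2:=\mathrm EW^2\ge n/\ell$ and $\mathrm EW^4\le w^2+3w^4$. Hölder's inequality gives

$$
\mathrm E|W|\ge\frac{w^3}{\sqrt{w^2+3w^4}}\ge\tfrac12\min\{w,w^2\},
$$

so $\ell\mu\ge x/4$. By independence,

$$
v-\mathrm E\hat v=(1-p+\mu)^\ell-(1-p)^\ell\ge\ell\mu(1-p)^{\ell-1}\ge x/12 .
$$

The Efron–Stein inequality gives $\mathrm{Var}\,\hat v\le\sum_h\mathrm{Var}\,q_h\le2/n\le2x^2$. By Cantelli's inequality, $\hat v\le v-x/18$ with probability at least $1/(1+2\cdot36^2)$.

The soft value of the corridor is at most $\hat v+\ell\log2/\beta<\hat v+x/36$. On the event above, this is below the safe cost. The learner then enters the corridor with probability at least $1/2$, and loses $x/36$ when it does. ∎

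On the same domain, Theorem 3 gives excess cost at most $3/\sqrt n$ for every $\ell$. For $1\ll n\le\ell$, soft updates are nearly optimal while hard updates lose a constant. Paying the final cost forever, with $\gamma=1-1/\ell$, gives a discounted domain with $R=1$ on which hard updates lose order $H\min\{1,\sqrt{H/n}\}$.

The example also determines the order of the batch schedule. If $\beta\ge72\sqrt n$, choosing $\ell=\lfloor\min\{n,\beta^2/(36^2n)\}\rfloor$ forces a loss of order $\min\{1,\beta/n\}$. In the other direction, a single noiseless choice with gap $\min\{1,1/\beta\}$ forces a loss of the order of that gap. A horizon-free $O(n^{-1/2})$ guarantee at information $\log 2$ therefore requires $\beta$ of order $\sqrt n$. A linear schedule eventually behaves like hard updates.

### 7.2 A CHAIN OF LOOPS

**Proposition 7.** *Let $H\ge2$ and $R\ge1$, and let $B\ge1$ and $M\ge4$ be integers with $BR\le H$. Put $I=B\log M$ and let $n\ge RI$. For every learner, even one that outputs a history-dependent policy, there is a discounted domain with $O(BM)$ states, recurrence at most $R$, and $I^\pi(s)\le I$ for all $\pi$ and $s$, on which*

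$$
\mathrm E\,V^{\hat\pi}(s_0)-V^*(s_0)\ge2^{-10}H\sqrt{RI/n}.
$$

*Proof.* There are decision states $s_0=y_1,\dots,y_B$. Action $i\in\{1,\dots,M\}$ at $y_k$ leads to a state with one action, which loops with probability $1-1/R$. On leaving the loop, the process falls with probability $p_{k,i}$ into an absorbing state that costs 1 per step. Otherwise it moves to $y_{k+1}$. The state $y_{B+1}$ is absorbing, and all other costs are 0.

Draw $i_1,\dots,i_B$ independently and uniformly. Let $p_{k,i}=p-\Delta\mathbf 1\{i=i_k\}$, where

$$
p=\frac1{2B},\qquad\Delta=\frac1{4B}\sqrt{RI/n}.
$$

Let $\omega$ be the expected discount over one stage. A stage has mean length $R+1$, so Jensen's inequality gives $\omega^B\ge\gamma^{2H}\ge1/16$. The probability of ever falling is at most $1/2$. Hence $V^*(y_{k+1})\le H/2$, and every wrong action at $y_k$ has gap at least $\omega\Delta H/2$.

Run the learned policy with falls suppressed. Let $X_{k,i}$ be the discounted probability of taking action $i$ at $y_k$, divided by $\omega^{k-1}$. This is a distribution over $i$ that depends only on the learner's output. Given such a run, the probability of no fall in the actual domain is at least $1/2$. The excess cost is the expected discounted sum of gaps, so it is at least

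$$
\sum_k\tfrac12\omega^{k-1}(1-X_{k,i_k})\cdot\tfrac12\omega\Delta H\ \ge\ \frac{\Delta H}{64}\sum_k(1-X_{k,i_k}).
$$

Only the data of stage $k$ depend on $i_k$. Comparing with the stage in which all $p_{k,i}=p$ bounds the mutual information between $i_k$ and the data by

$$
\frac nR\cdot\frac{\Delta^2}{p(1-p)}\le\tfrac14\log M .
$$

Fano's inequality gives $\mathrm EX_{k,i_k}\le\frac14+\log2/\log M\le\frac34$. The average excess cost is therefore at least $\Delta HB/256$, as claimed. ∎

Taking $M=4$, and $B$ as large as the budget and $BR\le H$ allow, gives the lower bound in (9) with only $O(I)$ states. Taking $B=1$ and $R=H$ gives the lower bound for (13).

## 8 CONCLUSIONS

The penalty in G-learning measures the number of samples needed to compete with a policy. In episodic domains this holds with the optimal leading constant, with a temperature that can be chosen from the data, and with a converse for all learners. In discounted domains the price is multiplied by the recurrence, until it reaches the classical cubic rate.

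The results have several limits. Every pair is sampled equally often, so the cost of exploration is not addressed. Theorem 2 needs $n$ of order at least $H^2$, and tuning it requires a bound on $R$. Theorem 4 concerns a policy that stores past tables, and makes no claim about the last soft-greedy policy. Theorem 5 concerns complexities that are averages over paths. It remains open whether the certificate (4) extends to fitted function approximators, where the samples at one pair affect the estimates at many others.

## A PROOF OF THEOREM 2

We may assume $32\beta KH\le n$, since otherwise the last term of (8) exceeds $H$.

Let $G^\circ,F^\circ,\pi^\circ$ solve (2) and (3) with $P$ in place of $\hat P$. The entries of $G^\circ,F^\circ,\hat G,\hat F$ lie in $[0,H]$. With $Y=c+\gamma F^\circ(s')\in[0,H]$, define

$$
\sigma_z^2=\mathrm{Var}_{P_z}Y,\qquad
\xi_z=(\hat P_z-P_z)Y,\qquad
\zeta_z=\gamma(\hat P_z-P_z)(\hat F-F^\circ).
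$$

Fix a starting state, which we suppress. Let $N_z$ count the visits to $z$ before the run stops, and write $\langle\pi,f\rangle=\mathrm E_\pi\sum_zN_zf_z$. Thus $\langle\pi,1\rangle=H$. Put $L^\pi=F^\pi-F^\circ\ge0$. Summing the identity

$$
\sum_a\pi(a|s)G^\circ(s,a)+\tfrac1\beta\mathrm{KL}(\pi_s\|\rho_s)=F^\circ(s)+\tfrac1\beta\mathrm{KL}(\pi_s\|\pi^\circ_s) \tag{14}
$$

along a run shows that $\beta L^\pi$ is the KL divergence between the laws of the run under $\pi$ and under $\pi^\circ$.

**Total variance.** Since $Y^2\le2Hc+\gamma F^\circ(s')^2$,

$$
\sigma_z^2\le2HP_zc+\gamma P_z(F^\circ)^2-G^\circ(z)^2 .
$$

By Jensen's inequality, (14) and the range $[0,H]$,

$$
\sum_a\pi(a|s)G^\circ(s,a)^2\ge F^\circ(s)^2-\tfrac{2H}\beta\mathrm{KL}(\pi_s\|\rho_s).
$$

Summing along the run, the squares telescope, and

$$
\langle\pi,\sigma^2\rangle\le2HF^\pi\le2H(H+L^\pi). \tag{15}
$$

**The error $\xi$.** Put $\theta=4\beta$ and $N_z'=\min\{N_z,K\}$. The bound $e^y\le1+y+y^2$ for $|y|\le1$ gives $\mathrm Ee^{x\xi_z}\le e^{x^2\sigma_z^2/n}$ for $|x|\le n/H$. The $\xi_z$ are independent, $\theta K\le n/H$ and $N_z'^2\le KN_z$. So for every fixed run and either sign,

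$$
\mathrm E\exp\Big(\pm\theta\sum_zN_z'\xi_z-\frac{\theta^2K}n\sum_zN_z\sigma_z^2\Big)\le1 .
$$

Average the exponential over runs of $\pi^\circ$. By Markov's inequality, with probability at least $1-\delta/2$ this average is at most $e^\iota$ for both signs and all starting states. On that event, (1) and (15) give, for all $\pi$ at once,

$$
\Big|\mathrm E_\pi\sum_zN_z'\xi_z\Big|
\le\frac{\beta L^\pi+\iota}{\theta}+\frac{2\theta KH(H+L^\pi)}n
\le\frac{L^\pi}2+\frac\iota{4\beta}+\frac{8\beta KH^2}n .
$$

We have $|\xi_z|\le H$, and $\xi_z=0$ unless $z$ is noisy. Given a first visit to a noisy pair, $N_z$ is geometric with return probability at most $1-1/R$. Hence $\mathrm E_\pi(N_z-K)_+\le e^{-K/R}\,\mathrm E_\pi N_z\le\mathrm E_\pi N_z/n$. Removing the truncation gives

$$
|\langle\pi,\xi\rangle|\le\frac{L^\pi}2+\frac\iota{4\beta}+\frac{8\beta KH^2}n+\frac{H^2}n . \tag{16}
$$

**The error $\zeta$.** For a pair $z$ and $g\in[0,H]$, replace the equation for $z$ in (3) by $G(z)=g$. Let $F^{z,g}$ be the soft minimum of the unique solution. It does not depend on the samples at $z$, and it equals $\hat F$ when $g=\hat G(z)$. By contraction, it is 1-Lipschitz in $g$ in the supremum norm.

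Apply Hoeffding's inequality conditionally on the other samples, and take a union bound over $z$ and $g\in\{H/n,2H/n,\dots,H\}$. With probability at least $1-\delta/2$, for all these choices,

$$
|(\hat P_z-P_z)(F^{z,g}-F^\circ)|\le\|F^{z,g}-F^\circ\|_\infty\sqrt{2\iota/n}\le\frac{\|F^{z,g}-F^\circ\|_\infty}{2H}.
$$

Write $d=\|\hat F-F^\circ\|_\infty$ and choose $g$ within $H/n$ of $\hat G(z)$. Then $|\zeta_z|\le(d+H/n)/(2H)+2H/n$, so

$$
|\langle\pi,\zeta\rangle|\le d/2+3H^2/n . \tag{17}
$$

**Conclusion.** Equation (3) reads $\hat G(z)=P_z(c+\gamma\hat F)+\xi_z+\zeta_z$. This is the soft Bellman equation of the true domain with shifted costs. Therefore

$$
\hat F-F^\circ=\min_\pi\big\{L^\pi+\langle\pi,\xi+\zeta\rangle\big\},
$$

and $\hat\pi$ attains the minimum.

Put $\eta=\iota/(4\beta)+8\beta KH^2/n+4H^2/n$. Apply (16) and (17) to $\hat\pi$ for a lower bound and to $\pi^\circ$ for an upper bound. At every state,

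$$
\tfrac12L^{\hat\pi}-\eta-\tfrac d2\ \le\ \hat F-F^\circ\ \le\ \eta+\tfrac d2 .
$$

Thus $d\le2\eta$ and $L^{\hat\pi}\le8\eta$. Since $n\ge8H^2$,

$$
32H^2/n\le12H/\sqrt n\le1/\beta+36\beta H^2/n .
$$

It follows that $L^{\hat\pi}\le3\iota/\beta+100\beta KH^2/n$. Finally, $V^{\hat\pi}\le F^\circ+L^{\hat\pi}\le F^\pi+L^{\hat\pi}$, which is (8). ∎

## B PROOF OF THEOREM 4

The schedule satisfies $\alpha_t\le1/2$, $I/\beta_t=\varepsilon_t$ and $1-(1-\gamma)\alpha_t=u_{t-1}/u_t$. Define $b_0=0$ and

$$
b_t=\frac{u_{t-1}}{u_t}b_{t-1}+\varepsilon_{t-1}-\varepsilon_t .
$$

Since $u_t(\varepsilon_{t-1}-\varepsilon_t)\le2\sqrt{H^3I}\,(\sqrt{u_t}-\sqrt{u_{t-1}})$, telescoping $u_tb_t$ gives $b_t\le2\varepsilon_t$.

**The certificate.** Let $Q_t(z)$ be the true cost-to-go of the output policy when it takes the pair $z$ at clock $t$. By construction,

$$
Q_t(z)=(1-\alpha_t)Q_{t-1}(z)+\alpha_tP_z(c+\gamma V_{t-1}),\qquad V_t(s)=\sum_a\pi_t(a|s)Q_t(s,a).
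$$

Both lie in $[0,H]$ and are determined by the first $t$ sweeps.

Put $\lambda_t=2\varepsilon_t/H^2=2\alpha_t\beta_t$, so that $\lambda_tH\le\sqrt2$. On $[0,H]$ define

$$
\phi_t(v)=v-\lambda_tv(H-v/2).
$$

Then $\phi_t(0)=0$, $\phi_t''=\lambda_t$ and $|\phi_t'|\le1$. We use three consequences.

- The function $\phi_t$ is convex, and $\phi_t(c+\gamma v)\le c+\gamma\phi_t(v)$ for $c\in[0,1]$.
- The function $e^{-\lambda_t\phi_t}$ is concave, since its second derivative has the sign of $\phi_t'^2-1$.
- We have $v-\varepsilon_t\le\phi_t(v)\le v$ and $\phi_t\le\phi_{t-1}+\varepsilon_{t-1}-\varepsilon_t$.

Define

$$
D_t(z)=\phi_t(Q_t(z))-G_t(z)-b_t,\qquad D_t(s)=\phi_t(V_t(s))-F_t(s)-b_t,
$$

and $Z_t=e^{\beta_tD_t}$. We claim that $\mathrm EZ_t\le1$ at every state and pair. Convexity and (1) give $Z_t(s)\le\sum_a\rho(a|s)Z_t(s,a)$, as in (6), so it suffices to treat pairs. The claim holds at $t=0$ because $G_0\equiv H$.

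For the inductive step, let $(c,s')$ be the outcome at $z$ in sweep $t$. Put $Y=c+\gamma V_{t-1}(s')$ and $X=\phi_{t-1}(P_zY)-\phi_{t-1}(Y)$. The concavity above gives $P_ze^{\lambda_{t-1}X}\le1$. The other properties give

$$
\phi_t(Q_t(z))\le(1-\alpha_t)\phi_{t-1}(Q_{t-1}(z))+\alpha_t\big[X+c+\gamma\phi_{t-1}(V_{t-1}(s'))\big]+\varepsilon_{t-1}-\varepsilon_t .
$$

Subtracting (11) and the recursion for $b_t$,

$$
D_t(z)\le(1-\alpha_t)D_{t-1}(z)+\alpha_t\gamma D_{t-1}(s')+\alpha_tX .
$$

Equivalently,

$$
Z_t(z)\le Z_{t-1}(z)^{w_1}\,Z_{t-1}(s')^{w_2}\,\big(e^{\lambda_{t-1}X}\big)^{w_3},
$$

where

$$
w_1=\frac{(1-\alpha_t)\beta_t}{\beta_{t-1}},\qquad
w_2=\frac{\alpha_t\gamma\beta_t}{\beta_{t-1}},\qquad
w_3=\frac{\lambda_t}{2\lambda_{t-1}} .
$$

Here $w_1+w_2=\sqrt{u_{t-1}/u_t}\le1$. Also $w_2\le w_1$ and $w_3\le1/2$, so $w_2+w_3\le1$. Hölder's inequality, conditionally on the earlier sweeps, gives

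$$
\mathrm E[Z_t(z)\mid\text{earlier sweeps}]\le Z_{t-1}(z)^{w_1}(P_zZ_{t-1})^{w_2}.
$$

A second application of Hölder's inequality gives $\mathrm EZ_t(z)\le1$. Since $D_T(s)\ge V_T(s)-F_T(s)-3\varepsilon_T$, the first assertion follows.

**Comparison with $\pi$.** Put $e_t=b_t+Hu_0/u_t$. We show by induction that

$$
\mathrm EG_t(z)\le P_z\big(c+\gamma V^\pi+\gamma I^\pi/\beta_t\big)+e_t . \tag{18}
$$

This holds at $t=0$ because $e_0=H$. By (2), it implies $\mathrm EF_t\le V^\pi+I^\pi/\beta_t+e_t$. Inserting both bounds for $t-1$ into (11),

$$
\mathrm EG_t(z)\le P_z\big(c+\gamma V^\pi+\gamma I^\pi/\beta_{t-1}\big)+\frac{u_{t-1}}{u_t}e_{t-1}.
$$

Because $I^\pi\le I$, replacing $\beta_{t-1}$ by $\beta_t$ changes the right side by at most $\varepsilon_{t-1}-\varepsilon_t$. This proves (18).

Finally, $Hu_0/u_T\le H\sqrt{u_0/u_T}=\sqrt2\,\varepsilon_T$. Hence $\mathrm EF_T\le V^\pi+5\varepsilon_T$. Jensen's inequality applied to the certificate gives $\mathrm EV_T\le\mathrm EF_T+3\varepsilon_T$, and (13) follows. ∎

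## C PROOF OF THEOREM 5, PART 2

Paths are the pairs of the last decision layer. Define $Z$ backward on the tree by

$$
Z(\tau)=e^{-\kappa^3J(\tau)},\qquad Z(s)=\sum_aZ(s,a),\qquad Z(s,a)=\max_oZ(s,a,o),
$$

where the last equation is used in the earlier layers. Let $\rho(a|s)=Z(s,a)/Z(s)$. Along any path $Z(s_h,a_h)\ge Z(s_{h+1})$ for $h<H-1$, so the product of the prior probabilities is at least $Z(\tau)/Z(s_0)$. That is,

$$
J_\rho(\tau)\le\kappa^3J(\tau)+\log Z(s_0).
$$

It remains to show that $Z(s_0)\le\kappa'^{\,\kappa'}$.

Take deterministic dynamics that always produce a maximizing observation, and let $\mathcal T$ be the set of reachable paths. Then

$$
Z(s_0)=\sum_{\tau\in\mathcal T}e^{-\kappa^3J(\tau)}.
$$

In the *null domain*, the only cost is paid at the last step and is Bernoulli$(1/2)$. Let $X_\tau\in[0,1]$ be the probability that the learned policy follows $\tau$, and let $q_\tau=\mathrm E_0X_\tau$ be its mean in the null domain. The $q_\tau$ sum to 1.

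For $\tau\in\mathcal T$, form a second domain by lowering the mean cost of $\tau$ alone by

$$
\Delta=\kappa\sqrt{\frac{J(\tau)}{2(n-1)}} .
$$

This is less than $1/2$ for large $n$. Apply attainability to the policy that follows $\tau$. It gives $\Delta(1-\mathrm E_\tau X_\tau)\le\Delta/\kappa$, so $\mathrm E_\tau X_\tau\ge1/\kappa'$.

Let $\Lambda$ be the likelihood ratio of the data in the second domain relative to the null domain. By Hölder's inequality and $X_\tau^{\kappa'}\le X_\tau$,

$$
1/\kappa'\le\mathrm E_0[\Lambda X_\tau]\le(\mathrm E_0\Lambda^\kappa)^{1/\kappa}\,q_\tau^{1/\kappa'} .
$$

As $n\to\infty$,

$$
\mathrm E_0\Lambda^\kappa=\Big[\tfrac12(1+2\Delta)^\kappa+\tfrac12(1-2\Delta)^\kappa\Big]^n\longrightarrow e^{(\kappa-1)\kappa^3J(\tau)} .
$$

Since $\kappa'/\kappa=1/(\kappa-1)$, it follows that

$$
q_\tau\ge(1-o(1))\,\kappa'^{\,-\kappa'}e^{-\kappa^3J(\tau)} .
$$

Sum over the finite set $\mathcal T$, and let $n$ tend to infinity along the values for which the guarantee holds. This gives $1\ge\kappa'^{\,-\kappa'}Z(s_0)$. ∎
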